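# The Minimax Gap of Robust Optimization Under Objective Functional Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of fixing a schedule before the objective function is known. We consider robust optimization under objective functional uncertainty (ObRO) over $T$ timeslots. One unknown function from a convex class is evaluated in every slot, and the system can pass between feasible schedules in bounded time. No convexity in the decision is assumed. We prove that the largest gap between the min-max and max-min values is governed by the fat-shattering dimension $v(\varepsilon)$ of the class. The gap is $o(T)$ if and only if $v$ is finite at every scale, and it is $O(T^{p/(p+1)})$ if and only if $v(\varepsilon)=O(\varepsilon^{-p})$. The results are applied to degradation-aware scheduling of a fixed number of batteries. A polynomial-time algorithm, using only linear programs, finds a global saddle point to additive error $O(\sqrt T)$. This order is optimal. Already for one battery the gap can be $c\sqrt T$, and approximating the robust optimum within $c\sqrt T$ is NP-hard.

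## I. Introduction

Robust optimization protects a decision against the worst element of an uncertainty set [1]. That element is usually a parameter vector, but it can also be a function, such as a partly known utility [2]. Song, Lu, Li, Feng and Liu [3] introduced ObRO, in which the objective ranges over a neighborhood of a reference function and has no prescribed shape. Their motivating problem is the scheduling of battery energy storage systems (BESS), where the same unknown degradation curve is charged in every timeslot.

Since the curve may be nonconvex, the min-max and max-min values can differ. In [3, Remark 1] this gap is interpreted as the cost of not knowing the underlying mechanism, but it is not estimated. Global saddle points are regarded there as impractical to find. The proposed algorithm seeks a semi-global one and solves a mixed-integer program in each iteration.

Three lines of earlier work bear on the gap. The first uses the Shapley–Folkman lemma to bound duality gaps for separable problems with finitely many coupling constraints [4]–[6]. The second removes the gap by allowing a random decision [7]–[9], which protects the expected cost but not the cost of the schedule actually executed. The third is necklace splitting [10], [11], which replaces a mixture by a partition of an interval, with a number of cuts that grows with the number of measures to be preserved. ObRO requires one deterministic schedule that obeys the dynamics and performs well against infinitely many functions at once.

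This paper finds the size of the gap and the accuracy to which the BESS problem can be solved globally. There are three contributions.

1) For every bounded convex function class, we determine the worst-case gap up to a squared logarithm in terms of the fat-shattering dimension. For polynomially growing dimension the order is exact. The gap per timeslot vanishes precisely under the condition that characterizes uniform learnability of the class [12].

2) For the BESS model of [3], with a fixed number of batteries and idling strictly within the power and voltage limits, we compute a global $O(\sqrt T)$-saddle point in deterministic polynomial time.

3) We show that $\sqrt T$ is optimal for that model, both as the order of the gap and as the threshold of polynomial-time approximation. The lower bounds hold for the empirical curve and the form of neighborhood used in [3].

Section II states the problem. Section III presents the splicing method and the characterization of the gap. Section IV treats BESS scheduling, and Section V gives concluding remarks. The longer proofs are in the appendices.

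## II. Problem formulation

Let $\Omega$ be a set of operating points. A schedule is a sequence $x=(x_1,\dots,x_T)$ with $x_t=(\omega_t,c_t)\in\Omega\times[-2,2]$, where $c_t$ is the known part of the cost in slot $t$. Put

$$J(f,x)=\sum_{t=1}^T\big(f(\omega_t)+c_t\big),\qquad V(f,x)=J(f,x)-D(f).$$

The here-and-now and wait-and-see values are

$$V^+=\inf_{x\in\mathcal S}\sup_{f\in\mathcal F}V(f,x),\qquad V^-=\sup_{f\in\mathcal F}\inf_{x\in\mathcal S}V(f,x).\tag{1}$$

The ingredients of (1) are as follows.

1) *Function class.* $\mathcal F$ is a nonempty convex set of functions $\Omega\to[-1,1]$. It is closed, and hence compact, in the topology of pointwise convergence. Its members need not be convex.

2) *Penalty.* $D:\mathcal F\to\mathbb R$ is convex and lower semicontinuous. It may be zero, a penalty on deviation from a reference function as in [3], or the cost of a benchmark against which regret is measured.

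3) *Feasible set.* $\mathcal S$ is any nonempty set of schedules satisfying the following assumption, for a given integer $\tau\ge1$.

**Assumption 1 (Transition time).** For all $x,y\in\mathcal S$ and $1\le t<T$, some $z\in\mathcal S$ agrees with $x$ in the slots up to $t$ and with $y$ in the slots after $t+\tau$.

The numerical bounds are a normalization. They imply that changing one slot changes $J$ by at most $6$, so $0\le V^+-V^-\le6T$.

**Definition 1 (Global $g$-saddle point).** A pair $(x^*,f^*)\in\mathcal S\times\mathcal F$ is a global $g$-saddle point if

$$\sup_{f\in\mathcal F}V(f,x^*)-\inf_{x\in\mathcal S}V(f^*,x)\le g.$$

For such a pair, $x^*$ is within $g$ of the global robust optimum, and the single function $f^*$ certifies this. Such pairs exist for every $g>V^+-V^-$ and for no $g<V^+-V^-$. Given $\mathcal F$ and $\tau$, our object of study is

$$\Gamma(T)=\sup_{\mathcal S,D}\,(V^+-V^-).$$

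**Definition 2.** Points $\omega^1,\dots,\omega^m$ are *$\varepsilon$-shattered* if there are numbers $r_i$ such that, for every $\sigma\in\{\pm1\}^m$, some $f\in\mathcal F$ satisfies $\sigma_i(f(\omega^i)-r_i)\ge\varepsilon/2$ for all $i$. The *fat-shattering dimension* $v(\varepsilon)$ is the supremum of such $m$. The *uniform entropy* $H(\varepsilon)$ is the supremum, over finitely supported probability measures $\nu$ on $\Omega$, of the natural logarithm of the least size of an $\varepsilon$-net of $\mathcal F$ in $L^1(\nu)$.

Both quantities are nonincreasing, and $v(\varepsilon)=0$ for $\varepsilon>2$.

## III. The splicing method

### A. The algorithm details

By the minimax theorem, finite mixtures of feasible schedules come arbitrarily close to the value $V^-$. We convert such a mixture into one schedule that follows different members of the mixture on different time intervals. Each switch costs $O(\tau)$, so the aim is to use few switches while controlling every $f\in\mathcal F$.

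Fix $x^1,\dots,x^q\in\mathcal S$. A *plan* $\Pi$ is a partition of $\{1,\dots,T\}$ into intervals, called *blocks*, together with a probability vector $\lambda^B\in\mathbb R^q$ for each block $B$. Its cost is

$$J(f,\Pi)=\sum_B\sum_{l=1}^q\lambda^B_lJ_B(f,x^l),$$

where $J_B$ is the part of the sum $J$ over the slots in $B$.

A block is *open* if it has at least two positive weights. The *size* $N$ of the plan is the number of positive weights in open blocks. Its *open length* $M$ is the total length of these blocks. To *thin* a plan is to change the weights in its open blocks without making a zero weight positive.

**Algorithm 1 (Splicing).** The input consists of weights $\lambda$ on $x^1,\dots,x^q$, an integer $1\le k\le T$, and thresholds $k=k_0\ge k_1\ge\dots\ge k_\ell>0$ with $k_j\ge k_{j-1}/2$.

1. Let $b$ be the least power of two with $b\ge T/k$. Form blocks of length $b$, the last possibly shorter, and give each the weights $\lambda$.
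2. Thin the plan to size at most $k_0$. Call the result $\Pi_0$.
3. For $j=1,\dots,\min\{\ell,\log_2b\}$, cut each open block longer than $b2^{-j}$ into two blocks of length at most $b2^{-j}$, which inherit its weights. Then thin to size at most $k_j$.
4. In each block, choose one schedule of positive weight.
5. Start with the schedule chosen for the first block. At each block boundary, from left to right, use Assumption 1 to pass to the schedule chosen for the next block. Output the resulting $z\in\mathcal S$.

Repeated bisection of the undecided intervals is taken from Alon and Graur [11], who preserve finitely many measures exactly. Here each thinning is approximate, and its tolerance may grow as the open blocks shrink.

### B. Gap analysis

The central step is that any plan whose size exceeds a constant times the entropy can be thinned at small cost.

**Lemma 1 (Thinning).** *If a plan has size $N>24H(\varepsilon)$ and open length $M$, it can be thinned to size at most $23N/24$ so that its cost increases by at most $16\varepsilon M$ for every $f\in\mathcal F$.*

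*Proof.* Within each open block, form as many disjoint pairs of positive-weight indices as possible. This gives $r\ge N/3>8H(\varepsilon)$ pairs. Let pair $i$ consist of indices $l_i^+,l_i^-$ in block $B_i$, with weights $\lambda_i^+,\lambda_i^-$. Put

$$\Delta_i(f)=J_{B_i}(f,x^{l_i^+})-J_{B_i}(f,x^{l_i^-}),\qquad\theta=16\varepsilon M/r.$$

Fix $\sigma\in\{\pm1\}^r$. For $w\in[0,1]^r$, move the fraction $w_i$ of the weight $m_i=\lambda_i^{-\sigma_i}$ to the other index of pair $i$. The cost changes by $\sum_iw_im_i\sigma_i\Delta_i(f)$, and each $i$ with $w_i=1$ removes a positive weight. Consider

$$\Phi(w,f)=\sum_{i=1}^rw_i\big(\theta-m_i\sigma_i\Delta_i(f)\big).$$

The vectors $(\Delta_i(f))_i$ form a compact convex set. Hence $\Phi$ has a saddle point $(w^\sigma,f^\sigma)$, with

$$\Phi(w,f^\sigma)\le\Phi(w^\sigma,f^\sigma)\le\Phi(w^\sigma,f)\quad\text{for all }w,f.$$

Taking $w=0$ gives $\Phi(w^\sigma,f)\ge0$. The move $w^\sigma$ therefore increases the cost by at most $\theta r=16\varepsilon M$ for every $f$. Since $w^\sigma$ maximizes $\Phi(\cdot,f^\sigma)$, we also have

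$$w_i^\sigma<1\ \Longrightarrow\ m_i\sigma_i\Delta_i(f^\sigma)\ge\theta.\tag{2}$$

It remains to find $\sigma$ for which at least $r/8\ge N/24$ coordinates of $w^\sigma$ equal $1$. The measure

$$\nu=\sum_i(\lambda_i^++\lambda_i^-)\sum_{t\in B_i}\Big(\delta_{\omega_t^{l_i^+}}+\delta_{\omega_t^{l_i^-}}\Big)$$

does not depend on $\sigma$ and has mass at most $2M$. Choose an $\varepsilon$-net with at most $e^{H(\varepsilon)}$ elements for its normalization. For each $\sigma$, some $f'$ in the net satisfies

$$\sum_im_i|\Delta_i(f^\sigma)-\Delta_i(f')|\le\int|f^\sigma-f'|\,d\nu\le2\varepsilon M=\theta r/8.$$

At most $r/8$ terms on the left are at least $\theta$.

Suppose fewer than $r/8$ coordinates of $w^\sigma$ equal $1$. Then (2) shows that $\sigma_i\Delta_i(f')>0$ for more than $3r/4$ indices. For fixed $f'$ and uniformly random $\sigma$, Hoeffding's inequality bounds the probability of this event by $e^{-r/8}$. Since $e^{H(\varepsilon)-r/8}<1$, a suitable $\sigma$ exists. ∎

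**Remark 1.** Lemma 1 is a partial coloring statement in the tradition of Spencer [13]. Mendelson [14] relates discrepancy to covering numbers, and Eldan and Singh [15] find partial colorings by optimizing a random objective. Reis and Rothvoss [16] sparsify a single convex combination by repeated coloring. The count of sign patterns is in the spirit of Elton [17]. The saddle-point argument above needs no symmetry of $\mathcal F$, allows arbitrary weights, and uses the entropy at one scale only.

Define

$$\Psi(T)=\tau+\inf_{\varepsilon>0}\{\varepsilon T+\tau v(\varepsilon)\}.$$

**Theorem 1 (Characterization of the gap).** *There is an absolute constant $C$ such that, for all $\mathcal F,\tau,T$,*

$$\tfrac18\Psi(T)-\tau\ \le\ \Gamma(T)\ \le\ C\,\Psi(T)\log^2\!\Big(2+\frac T{\Psi(T)}\Big).$$

*For fixed $\tau$, $\Gamma(T)=o(T)$ if and only if $v(\varepsilon)<\infty$ for every $\varepsilon>0$.*

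**Theorem 2 (Exact rates).** *Let $p>0$. For fixed $\tau$, $\Gamma(T)=O(T^{p/(p+1)})$ if and only if $v(\varepsilon)=O(\varepsilon^{-p})$ as $\varepsilon\to0$. If $v(\varepsilon)=\Theta(\varepsilon^{-p})$, then*

$$\Gamma(T)=\Theta\big(\tau^{1/(p+1)}T^{p/(p+1)}\big)\quad\text{as }T/\tau\to\infty,$$

*with constants depending only on $\mathcal F$.*

*Proof.* The upper bounds use Lemma 1 inside Algorithm 1. The lower bounds use schedules on a shattered set. See Appendix A. ∎

For example, take the following unit balls and fix $\tau$.

| Function class | $p$ | Order of $\Gamma(T)$ |
|---|---|---|
| Concave Lipschitz functions on an interval | $1/2$ | $T^{1/3}$ |
| Lipschitz functions on an interval | $1$ | $T^{1/2}$ |
| Bounded nondecreasing functions on an interval | $1$ | $T^{1/2}$ |
| $\alpha$-Hölder functions on $[0,1]^n$ | $n/\alpha$ | $T^{n/(n+\alpha)}$ |

**Remark 2.** Sampling a schedule independently in each of $k$ blocks leaves fluctuations of order $T/\sqrt k$ and costs order $k$ in switches. That approach stops at $T^{2/3}$, which Theorem 2 improves for every $p<2$.

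**Remark 3.** The lower bounds in Theorems 1 and 2 use an affine penalty $D$. Some freedom in $D$ is necessary, since a class with a pointwise largest member has no gap when $D=0$. Theorem 4 below gives a lower bound with the particular penalty of [3].

## IV. Application in BESS charging scheduling

### A. Scheduling model

Consider $n$ batteries with charging powers $u_t\in\mathbb R^n$ and stored energies $s_t$, starting from a given admissible $s_0$. With slots of unit length, the model of [3, Section V] has the form

$$\min_u\ \max_{f_i\in\mathcal N_i}\ \sum_{t=1}^T\Big(c_t(u_t)+\sum_{i=1}^nf_i(u_{it})\Big)-\beta\sum_{i=1}^n\int_{I_i}|f_i-f_i^0|\tag{3}$$

subject to $u_t\in U_t$ and $s_t=s_{t-1}+u_t\in\prod_i[0,E_i]$.

Here $I_i$ is the compact power range of battery $i$, and the polytope $U_t\subseteq\prod_iI_i$ expresses the power and voltage limits. The cost $c_t$ is known, and $\beta\ge0$. The neighborhood $\mathcal N_i$ of the reference curve $f_i^0$ consists of the functions on $I_i$ satisfying

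$$\|f_i-f_i^0\|_\infty\le\delta_i,\tag{4a}$$

$$\int_{I_i}|f_i-f_i^0|\le d_i,\tag{4b}$$

$$|f_i(u)-f_i(u')|\le L_i|f_i^0(u)-f_i^0(u')|\quad\text{for all }u,u',\tag{4c}$$

where $\delta_i,d_i>0$ and $L_i>1$. We again write $V$ for the objective and $V^\pm$ for its two values.

**Assumption 2.** Each $U_t$ contains $[-\rho,\rho]^n$, where $\rho>0$. The functions $c_t$ and $f_i^0$ are $\Lambda$-Lipschitz. The data are rational, and these functions can be evaluated exactly at rational points in polynomial time.

The first condition says that the network has a margin when the batteries idle. We fix $n,\rho,\Lambda,\beta$, the capacities and the neighborhoods. The input consists of $s_0$ and the list $(U_t,c_t)_{t\le T}$.

### B. Linear programming solver

The solver places the stored energies on a grid of spacing about $T^{-1/2}$, so that schedules become paths in a layered graph. It finds an optimal mixture of paths by linear programming. It then runs Algorithm 1, with each thinning performed by computing a vertex of a polytope.

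**Theorem 3 (Global solution).** *Under Assumption 2, a deterministic polynomial-time algorithm returns a global $C\sqrt T$-saddle point of (3), where $C$ depends only on the fixed data. In particular, $V^+-V^-\le C\sqrt T$.*

*Proof.* See Appendix B. ∎

The returned schedule satisfies every constraint exactly. Its worst-case cost per slot is within $O(T^{-1/2})$ of the global optimum.

### C. Optimality of the accuracy

**Theorem 4 (Matching lower bounds).** *Let $n=1$, $I_1=U_t=[-1,1]$, $E_1=1$ and $s_0=0$. Fix*

$$f^0(u)=a_1|u|-a_2u^2,\qquad a_1>2a_2>0,$$

*together with $L>1$, $0<d<2\delta$ and $\beta\ge0$, all rational. There is $c>0$ such that the following hold for convex, piecewise linear, $2a_1$-Lipschitz costs $c_t$.*

*(i) For infinitely many $T$, some instance has $V^+-V^-\ge c\sqrt T$.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always approximates $V^+$ within $c\sqrt T$, or always returns a feasible schedule of worst-case cost at most $V^++c\sqrt T$.*

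*Proof.* We store binary choices in the state of charge and let the unknown curve detect imbalances among them. See Appendix C. ∎

**Remark 4.** The empirical curve in [3] has $a_1=9.62$ and $a_2=4.7$, so it is covered. The function generation algorithm of [3] maintains upper and lower bounds on $V^+$. By part (ii), no implementation can always bring them within $c\sqrt T$ in polynomial time unless $\mathrm P=\mathrm{NP}$.

## V. Conclusion

The minimax gap of multi-period ObRO is determined by the fat-shattering dimension of the function class. For BESS scheduling, the order $\sqrt T$ is both the worst-case gap and the best additive accuracy attainable in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. We do not know whether the logarithmic factor in Theorem 1 is needed for general classes. The running time in Theorem 3 has an exponent that grows with the number of batteries.

## Appendix A: Proofs of Theorems 1 and 2

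We use four further lemmas.

**Lemma 2 (Entropy bounds).**

*(a) There are absolute constants $C_0$ and $0<c_0\le1$ such that $H(\varepsilon)\le C_0v(c_0\varepsilon)\log(2/\varepsilon)$ for $0<\varepsilon<1$.*

*(b) If $v(\varepsilon)=O(\varepsilon^{-p})$, then $H(\varepsilon)\le A\varepsilon^{-p}$ for some $A>0$ and all $\varepsilon>0$.*

*Proof.* Part (a) is the theorem of Mendelson and Vershynin [18, Theorem 1]. Rudelson and Vershynin [19, Theorem 1.3] prove that if $a>1$ and $v(a\varepsilon)\le v(\varepsilon)/2$ for all $\varepsilon>0$, then $H(\varepsilon)\le C(a)v(c\varepsilon)$ with $c>0$ absolute. Both results are stated for $L^2$ entropy, which dominates $H$.

For (b), we have $v(\varepsilon)\le A_0\varepsilon^{-p}$ for all $\varepsilon>0$. Enlarge the domain by new points $1,2,\dots$, and allow an arbitrary value in $[0,i^{-1/p}]$ at point $i$. The enlarged class has entropy at least $H$ and dimension $v'(\varepsilon)=v(\varepsilon)+\lfloor\varepsilon^{-p}\rfloor$.

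Choose $a\ge2$ with $(A_0+1)a^{-p}\le1/4$. For $\varepsilon\le1$ we get $v'(a\varepsilon)\le\varepsilon^{-p}/4\le v'(\varepsilon)/2$. For $\varepsilon>1$ we have $v'(a\varepsilon)=0$. The result of [19] now gives (b). ∎

**Lemma 3 (Mixtures).** *For every $\xi>0$ there are $x^1,\dots,x^q\in\mathcal S$ and a probability vector $\lambda$ such that $\sum_l\lambda_lV(f,x^l)\le V^-+\xi$ for all $f\in\mathcal F$.*

*Proof.* The left side is affine on the convex set of finitely supported distributions on $\mathcal S$. It is concave and upper semicontinuous on the compact convex set $\mathcal F$. Under these conditions, Fan's minimax theorem [20] allows the infimum over distributions and the supremum over $f$ to be interchanged. ∎

To bound $\Gamma$ from above, it therefore suffices to bound $\sup_f[J(f,z)-\sum_l\lambda_lJ(f,x^l)]$ for the output $z$ of Algorithm 1, uniformly over mixtures.

**Lemma 4 (Error of splicing).** *Suppose the thinning in pass $j$ of Step 3 increases the cost by at most $e_jM$ for every $f$, where $M$ is the open length at the start of the pass. Then, for every $f$,*

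$$J(f,z)\le J(f,\Pi_0)+2T\sum_{j=1}^\ell2^{-j}e_j+6T2^{-\ell}+12\tau\sum_{j=0}^\ell k_j.\tag{5}$$

*If $k_j\ge24H(\varepsilon_j)$, such a thinning exists with $e_j=528\varepsilon_j$.*

*Proof.* Cutting blocks does not change the cost, and $b\le2T/k$. Before pass $j$ there are at most $k_{j-1}/2\le k/2$ open blocks, each of length at most $b2^{1-j}$. Hence $M\le2T2^{-j}$, which gives the first sum.

After the last pass, the open length is at most $\max\{T2^{-\ell},k/2\}$. Step 4 therefore costs at most $6T2^{-\ell}+3k$.

There are at most $k+\frac12\sum_jk_j\le\frac32\sum_jk_j$ blocks in all. The output of Step 5 differs from the concatenation chosen in Step 4 only in the $\tau$ slots after each boundary. This costs at most $9\tau\sum_jk_j$, and (5) follows.

After the cuts in pass $j$, the size is at most $2k_{j-1}\le4k_j$. Since $(23/24)^{33}<1/4$, at most 33 applications of Lemma 1 reduce it to at most $k_j$. This proves the last assertion. ∎

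**Lemma 5 (Lower bound).** *For every $\varepsilon>0$,*

$$\Gamma(T)\ge\tfrac14\min\{\varepsilon T,\ \tau(v(\varepsilon)-1)\}.$$

*Proof.* We may assume $v(\varepsilon)\ge1$, so that $\varepsilon\le2$. Let $\omega^1,\dots,\omega^m$ be $\varepsilon$-shattered with levels $r_i\in[-1,1]$.

For a word $(i_1,\dots,i_T)\in\{1,\dots,m\}^T$, call slot $t$ *transitional* if the word is not constant on $[t-\tau,t]\cap[1,T]$. Let $\chi_t$ be the indicator of this event. Let $\mathcal S$ consist of the schedules $x_t=(\omega^{i_t},\chi_t-r_{i_t})$ over all words. Joining a prefix of one word to a suffix of another verifies Assumption 1.

Take $D(f)=(T/m)\sum_i(f(\omega^i)-r_i)$. If letter $i$ occurs $N_i$ times and $P$ slots are transitional, then

$$V(f,x)=P+\sum_i(N_i-T/m)\big(f(\omega^i)-r_i\big).$$

For each $f$, the average over the $m$ constant words is zero. Thus $V^-\le0$. For any word, shattering gives

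$$\sup_fV(f,x)\ge P+\varepsilon\sum_i(T/m-N_i)_+.\tag{6}$$

Suppose exactly $s$ letters occur in nontransitional slots. Each of them other than $i_1$ has a run beginning with $\tau$ transitional slots, so $P\ge\tau(s-1)$. If $s>m/2$, then (6) is at least $\tau(m-1)/2$. Otherwise at least $m/2$ letters occur only in transitional slots, and (6) is at least $P+\varepsilon(T/2-P)_+\ge\varepsilon T/4$. Taking the supremum over $m$ completes the proof. ∎

*Proof of Theorem 1.* Put $I=\Psi-\tau$. If $I=0$, the lower bound is trivial. Otherwise take $\varepsilon=I/(2T)$. The definition of $I$ gives $\tau v(\varepsilon)\ge I/2$, and Lemma 5 yields $\Gamma\ge I/8-\tau/4\ge\Psi/8-\tau$.

For the upper bound, we first show that for $0<\varepsilon\le1/2$ with $H(\varepsilon)<\infty$,

$$\Gamma(T)\le C\log(1/\varepsilon)\big[\varepsilon T+\tau(H(\varepsilon)+1)\big].\tag{7}$$

Let $k=\lfloor24H(\varepsilon)\rfloor+1$. If $k>T$, then (7) follows from $\Gamma\le6T$. Otherwise run Algorithm 1. Begin Step 2 by replacing the weights in each block with the empirical distribution of $Q=\lceil\varepsilon^{-2}\rceil$ samples from $\lambda$, all drawn independently.

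By symmetrization, the expected supremum over $f$ of the cost increase is at most

$$2\,\mathbb E\sup_f\frac1Q\sum_B\sum_{i=1}^Q\sigma_{B,i}J_B(f,x^{l_{B,i}}),$$

where the $l_{B,i}$ are the samples and the $\sigma_{B,i}$ are independent uniform signs. Condition on the samples, and take an $\varepsilon$-net for the empirical measure of the $QT$ sampled operating points. Replacing $f$ by a nearest net element changes the sum by at most $\varepsilon T$. Since $|J_B|\le3|B|$, the subgaussian maximal inequality bounds the expected maximum over the net by

$$\sqrt{18H(\varepsilon)bT/Q}\le6T\sqrt{H(\varepsilon)/(kQ)}\le2\varepsilon T.$$

Some outcome therefore increases the cost by at most $6\varepsilon T$ for every $f$, and it has size at most $kQ$. Another $O(\log Q)$ applications of Lemma 1 finish Step 2 at cost $O(\varepsilon T\log(1/\varepsilon))$. Lemma 4 with $k_j=k$, $\varepsilon_j=\varepsilon$ and $\ell=\lceil\log_2(1/\varepsilon)\rceil$ proves (7).

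Now choose $\varepsilon'$ with $\varepsilon'T+\tau v(\varepsilon')\le\Psi$, and put $\varepsilon=\Psi/(c_0T)$. If $\varepsilon>1/2$, then $\Gamma\le6T\le12\Psi/c_0$. Otherwise, since $c_0\varepsilon\ge\varepsilon'$, Lemma 2(a) gives $\tau H(\varepsilon)\le C_0\Psi\log(2/\varepsilon)$. Substituting in (7) and using $\tau\le\Psi$ proves the upper bound.

If $v$ is finite at every scale, then $\Psi(T)=o(T)$, and the upper bound is $o(T)$. If $v(\varepsilon)=\infty$ for some $\varepsilon$, Lemma 5 gives $\Gamma(T)\ge\varepsilon T/4$. ∎

*Proof of Theorem 2.* Suppose $v(\varepsilon)=O(\varepsilon^{-p})$, and take $A$ from Lemma 2(b). Fix an integer $1\le k\le T$. In Step 2, while the size $N$ exceeds $k$, apply Lemma 1 with $\varepsilon=(25A/N)^{1/p}$. Summing the errors from the last application backwards bounds their total by

$$16T(25A/k)^{1/p}\sum_{i\ge0}(23/24)^{i/p}=O(Tk^{-1/p}).$$

Let $r=\min\{3/2,2^{1/p}\}$, and set

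$$k_j=kr^{-pj},\qquad\varepsilon_j=(24A/k)^{1/p}r^j,\qquad\ell=\lceil\log_2T\rceil.$$

Then $k_j\ge k_{j-1}/2$ and $k_j\ge24H(\varepsilon_j)$. Both sums in (5) are geometric with ratio less than one, so $\Gamma(T)=O(Tk^{-1/p}+\tau k)$. For $T\ge\tau$, the choice $k=\lceil(T/\tau)^{p/(p+1)}\rceil$ gives the asserted upper bound.

Conversely, suppose $\Gamma(T)\le C'T^{p/(p+1)}$. At $T=\lceil(8C'/\varepsilon)^{p+1}\rceil$ we have $\varepsilon T/4>\Gamma(T)$. Lemma 5 then forces $\tau(v(\varepsilon)-1)\le4\Gamma(T)=O(\varepsilon^{-p})$.

Finally, if $v(\varepsilon)=\Theta(\varepsilon^{-p})$, Lemma 5 with $\varepsilon=(\tau/T)^{1/(p+1)}$ gives the matching lower bound. ∎

## Appendix B: Proof of Theorem 3

All implied constants depend only on the fixed data. For bounded $T$, the idle schedule and the reference curves suffice, so assume $T$ is large. Subtract constants so that $c_t(0)=0$. The penalty in (3) is $O(1)$, so it suffices to treat the objective $J$ without it.

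Assumption 1 holds with $\tau=\lceil\max_iE_i/\rho\rceil$. Indeed, any two admissible energy vectors are joined in $\tau$ slots by a constant power in $[-\rho,\rho]^n$. After costs are divided by a constant, (5) therefore applies. Put $k=\lceil\sqrt T\rceil$ and $h=1/k\le\rho/2$.

*1) Discretizing the schedules.* Let $u$ be feasible. Round each coordinate of $(1-2h/\rho)(s_t-s_0)$ toward zero to a multiple of $h$, and add $s_0$. The resulting $\tilde s_t$ lies coordinatewise between $s_0$ and $s_t$, so it is admissible. Its increments are

$$\tilde u_t=(1-2h/\rho)u_t+r_t,\qquad\|r_t\|_\infty\le2h.$$

Thus $\tilde u_t$ is a convex combination of $u_t$ and a point of $[-\rho,\rho]^n$, and it belongs to $U_t$. Also $|J(f,\tilde u)-J(f,u)|=O(hT)$ for every admissible $f$.

Feasible schedules with powers in $h\mathbb Z^n$ are exactly the paths of a layered graph with $O(Th^{-2n})$ arcs. Mixtures of paths correspond to unit flows.

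*2) Discretizing the functions.* Let $G_i=I_i\cap h\mathbb Z$. If $f_i$ satisfies (4a) and (4c), then $|f_i-f_i^0|$ is bounded and Lipschitz. Its integral therefore differs from $h\sum_{a\in G_i}|f_i(a)-f_i^0(a)|$ by at most $C_1h$, for a constant $C_1$.

Let $\hat{\mathcal N}_i$ be the set of vectors $\hat f_i\in\mathbb R^{G_i}$ that satisfy (4a) on $G_i$, satisfy (4c) for all pairs in $G_i$, and obey

$$h\sum_{a\in G_i}|\hat f_i(a)-f_i^0(a)|\le d_i+C_1h.$$

This polytope contains the restriction of every member of $\mathcal N_i$.

Conversely, extend $\hat f_i\in\hat{\mathcal N}_i$ to $I_i$ by McShane's formula

$$u\mapsto\min_{a\in G_i}\big\{\hat f_i(a)+L_i|f_i^0(u)-f_i^0(a)|\big\},$$

and truncate the result to $[f_i^0-\delta_i,f_i^0+\delta_i]$. The function $\tilde f_i$ so obtained agrees with $\hat f_i$ on $G_i$ and satisfies (4a). It also satisfies (4c), because that condition is preserved by pointwise minima and maxima. Hence $\int|\tilde f_i-f_i^0|\le d_i+2C_1h$, and

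$$f_i=f_i^0+\frac{d_i}{d_i+2C_1h}(\tilde f_i-f_i^0)\tag{8}$$

belongs to $\mathcal N_i$ and differs from $\hat f_i$ by $O(h)$ on $G_i$.

*3) Solving the relaxed problem.* The expected cost is affine in the flow and affine in $\hat f\in\prod_i\hat{\mathcal N}_i$. Both polytopes have linear descriptions of polynomial size, with auxiliary variables for the absolute values. Linear programming duality yields a saddle point in polynomial time. Let $\hat V$ be its value.

Apply (8) to the maximizing vector to obtain $f^*$. Parts 1 and 2 give

$$J(f^*,u)\ge\hat V-O(\sqrt T)\quad\text{for every feasible }u.\tag{9}$$

Decompose the minimizing flow into polynomially many paths. This mixture has expected cost at most $\hat V$ for every $f\in\prod_i\mathcal N_i$.

*4) Deterministic thinning.* Let $0<e\le1$. Divide each $I_i$ into cells on which every member of $\mathcal N_i$ oscillates by at most $e/n$. Let $R$ be the total number of cells plus one. We can arrange $R\le A/e$ for a constant $A$.

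Given a plan, consider all choices of probability vectors on the current supports of its open blocks that preserve the following $R$ quantities: the expected known cost, and the expected number of visits of each battery to each of its cells. These choices form a nonempty polytope. Compute one of its vertices.

At a vertex, the number of positive weights is at most $R$ plus the number of previously open blocks. If block $B$ now has $N_B$ positive weights, then $\sum_B(N_B-1)\le R$. The new size is therefore at most $2R\le2A/e$. Each $f_i$ is within $e/(2n)$ of a function constant on the cells, whose expected cost is preserved. Hence the cost changes by at most $eM$.

*5) Splicing.* Run Algorithm 1 with this thinning, using

$$k_j=k(2/3)^j,\qquad e_j=2A/k_j,$$

where $\ell$ is the last index with $e_\ell\le1$. Then $2^{-\ell}\le(2/3)^\ell\le3A/k$. Step 2 costs at most $e_0T=O(\sqrt T)$, and every error term in (5) is $O(\sqrt T)$. The output $z$ thus satisfies $\sup_fJ(f,z)\le\hat V+O(\sqrt T)$. Together with (9), this shows that $(z,f^*)$ is a global $O(\sqrt T)$-saddle point.

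There are $O(\log T)$ thinnings. Their coefficient matrices have polynomial bit size, and the current weights enter only the right-hand sides. By Cramer's rule, each thinning multiplies a common denominator of the weights by an integer of polynomial bit size. Each transition in Step 5 multiplies a common denominator of the powers by at most $\tau$. The running time is therefore polynomial. ∎

## Appendix C: Proof of Theorem 4

For sets $S_1,\dots,S_m$ and signs $\sigma_i\in\{\pm1\}$ on their elements, let $\operatorname{unb}(\sigma)$ be the number of sets with $\sum_{i\in S_j}\sigma_i\ne0$. We use the following form of Guruswami's hardness theorem for set splitting [21]. Set splitting was used earlier to prove hardness of discrepancy minimization [22].

**Lemma 6 ([23, Lemma 3.2]).** *There is $\zeta\in(0,1]$ such that the following is NP-hard. Given $m$ sets of size four, with each element in at most three sets, distinguish $\min_\sigma\operatorname{unb}(\sigma)=0$ from $\min_\sigma\operatorname{unb}(\sigma)\ge\zeta m$.*

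Our construction applies to any $m$ sets of size at most four in which every element lies in one, two or three sets. There are then at most $4m$ elements.

*1) Stage costs.* Each slot receives a *target* $O_t$. This is either a point of $[-1,1]$ or a pair $\{p,q\}\subset[0,1]$ with $q-p\ge0.3$. For $O_t=\{p\}$, put $c_t(u)=2a_1|u-p|-f^0(p)$. For a pair, put

$$c_t(u)=\frac{a_1+a_2(p+q)}2|u-p|+\frac{3a_1-a_2(p+q)}2|u-q|+\text{const},$$

with the constant chosen so that $c_t(p)+f^0(p)=0$. These costs are convex and $2a_1$-Lipschitz.

On $[p,q]$ we have $c_t(u)+f^0(u)=a_2(u-p)(q-u)$. Outside the convex hull of the target, $c_t+f^0$ grows at rate at least $a_1$. Hence $c_t+f^0$ vanishes on $O_t$, and

$$c_t(u)+f^0(u)\ge\gamma\operatorname{dist}(u,O_t),\qquad\gamma=0.15a_2.\tag{10}$$

*2) One phase per element.* Put $\eta=1/(400m)$ and $y_j=(4j-2)\eta$, so that $0<y_j\pm\eta<0.01$. The phase of element $i$ has three parts.

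- It opens with the targets $\{0.6,0.9\}$, $\{-0.6\}$.
- For each $j$ with $i\in S_j$, it contains $4m$ copies of the four-slot *round*
$$\{0.3,0.9\}+y_j+\eta,\quad\{-0.6-y_j\},\quad\{0.3,0.9\}+y_j-\eta,\quad\{-0.6-y_j\}.$$
- It closes with the targets $\{0.6,0.9\}$, $\{-0.9\}$.

In a round, call the two charging options *small* and *large*. Starting from an empty battery, the phase can be run in the following two ways.

For $\sigma_i=+1$, open with $0.6$, choose large then small in every round, and close with $0.9$. In each round the stored energy follows

$$0\to0.9+y_j+\eta\to0.3+\eta\to0.6+y_j\to0.$$

For $\sigma_i=-1$, open with $0.9$, choose small then large, and close with $0.6$. In each round it follows

$$0.3\to0.6+y_j+\eta\to\eta\to0.9+y_j\to0.3.$$

Both runs are feasible and end with an empty battery. In a round for $S_j$, the small charge is $0.3+y_j-\sigma_i\eta$ and the large charge is $0.9+y_j+\sigma_i\eta$.

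Concatenate the phases. The *histogram* of a sequence $u$ is the measure $\mu_u$ on $[0,1]$ with a unit mass at each $|u_t|$. Let $\nu_0$ be the mean histogram of the phases under uniformly random $\sigma$. Its masses are:

- $2m|S_j|$ at each of $0.3+y_j\pm\eta$ and $0.9+y_j\pm\eta$;
- $8m|S_j|$ at $0.6+y_j$;
- twice the number of elements at each of $0.6$ and $0.9$.

All these masses are even integers at most $32m$, located at distinct multiples of $\eta$. If $\operatorname{unb}(\sigma)=0$, the histogram of the phases equals $\nu_0$.

*3) Making the histogram nearly uniform.* Let $K\ge32$ be an even constant, chosen below, and put $Q=Km$. For $l=0,\dots,400m-1$, let $w_l=\nu_0(\{l\eta\})$. For each even $r$ with $w_l\le r<Q$, append two slots with targets $\{p\},\{-p\}$, where $p=(l+r/Q)\eta$.

The horizon is now $T=400Km^2$. Each $\sigma$ gives a feasible schedule $u^\sigma$ meeting all targets. Let $\nu$ be the mean of $\mu_{u^\sigma}$.

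Both $\nu$ and $T$ times Lebesgue measure give mass $Q$ to each cell $[l\eta,(l+1)\eta)$. To transport the latter to the former within a cell, move the first $w_l$ units by at most $w_l\eta/Q$, and the rest by at most $2\eta/Q$. Summing over the $1/\eta$ cells shows that, for every $1$-Lipschitz $\varphi$,

$$\Big|\int\varphi\,d\nu-T\int_0^1\varphi\Big|\le\Delta,\qquad\Delta=\frac{1024m}K+2.\tag{11}$$

*4) Upper bounds.* By (4c), every admissible $f$ is even. Thus $f(u)=f^0(u)+g(|u|)$, where $g$ is $(L+1)a_1$-Lipschitz and $\int_0^1g\le d/2$. Since $u^\sigma$ meets all targets, (11) gives

$$\mathbb E_\sigma V(f,u^\sigma)\le\int g\,d\nu\le W,\qquad W=\frac{Td}2+(L+1)a_1\Delta.$$

If $\operatorname{unb}(\sigma)=0$, then $\mu_{u^\sigma}=\nu$, and the bound holds for $u^\sigma$ itself. Consequently

$$V^-\le W\ \text{ always},\qquad V^+\le W\ \text{ if }\min_\sigma\operatorname{unb}(\sigma)=0.\tag{12}$$

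*5) Decoding a schedule.* Let $u$ be any feasible schedule. Let $\hat u_t$ be a nearest point of $O_t$ to $u_t$, and put $e=\sum_t|u_t-\hat u_t|$. Define $\sigma=\sigma(u)$ by setting $\sigma_i=+1$ if the first charge in the first round of phase $i$ is large in $\hat u$, and $\sigma_i=-1$ otherwise.

Call $i$ *good* if $|u_t-\hat u_t|<0.02$ throughout its phase. At most $50e$ elements are not good.

In a good phase, every charge in a round is within $0.03$ of $0.3$ or $0.9$. It is preceded and followed by a discharge within $0.03$ of $-0.6$. Two successive large charges, with the discharge between them, would raise the stored energy by at least $1.11$. Two successive small charges, with the three adjacent discharges, would lower it by at least $1.05$. Both are impossible.

Small and large charges therefore alternate throughout the rounds of a good phase. In each of its rounds for $S_j$, the small charge of $\hat u$ equals $0.3+y_j-\sigma_i\eta$.

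*6) The adversary's curve.* Let $\mathcal J$ be the set of $j$ such that $\sum_{i\in S_j}\sigma_i\ne0$ and all elements of $S_j$ are good. Then $|\mathcal J|\ge\operatorname{unb}(\sigma)-150e$.

For $j\in\mathcal J$, let $\chi_j$ be the sign of $\sum_{i\in S_j}\sigma_i$. At the five points $0.3+y_j+r\eta$, for $r=-2,\dots,2$, give $\varphi$ the respective values

$$0,\quad\chi_j\eta,\quad0,\quad-\chi_j\eta,\quad0.$$

Interpolate linearly, and set $\varphi=0$ elsewhere. These windows have disjoint interiors, so $\varphi$ is $1$-Lipschitz. By symmetry, $\int_0^1\varphi=\int\varphi\,d\nu_0=0$. The appended slots contribute equally to $\mu_{\hat u}$ and $\nu$. Hence

$$\int\varphi\,d(\mu_{\hat u}-\nu)=4m\eta\sum_{j\in\mathcal J}\Big|\sum_{i\in S_j}\sigma_i\Big|\ge\frac{\operatorname{unb}(\sigma)}{100}-1.5e.$$

Replacing $\hat u$ by $u$ loses at most $e$. Together with (11), this yields

$$\sum_t\varphi(|u_t|)\ge\frac{\operatorname{unb}(\sigma)}{100}-2.5e-\Delta.\tag{13}$$

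Set

$$\kappa=\min\{d/2,\ \delta-d/2,\ (L-1)(a_1-2a_2),\ \gamma/2.5\}>0,$$

and define $f(u)=f^0(u)+d/2+\kappa\varphi(|u|)$. Then $0\le f-f^0\le\delta$ and $\int_{-1}^1|f-f^0|=d$. Condition (4c) holds because $|f^0(u)-f^0(u')|\ge(a_1-2a_2)\big||u|-|u'|\big|$. Thus $f$ is admissible. Combining (10) and (13), and using $2.5\kappa\le\gamma$, we obtain

$$\sup_fV(f,u)\ge\frac{Td}2+\frac\kappa{100}\operatorname{unb}(\sigma(u))-\kappa\Delta-\beta d.\tag{14}$$

*7) Completion of the proof.* Choose the constant $K$ so that $1024((L+1)a_1+\kappa)/K\le\kappa\zeta/400$, and put $c=\kappa\zeta/(10^4\sqrt K)$. For all sufficiently large $m$, (14) shows that

$$\operatorname{unb}(\sigma(u))\ge\zeta m\ \Longrightarrow\ \sup_fV(f,u)\ge W+\frac{\kappa\zeta m}{200}=W+2.5c\sqrt T.\tag{15}$$

For (i), take $S_j=\{j\}$. Every signing then has $\operatorname{unb}(\sigma)=m$. By (12) and (15), $V^+-V^-\ge c\sqrt T$.

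For (ii), apply the construction to an instance from Lemma 6. This takes polynomial time, and instances with bounded $m$ can be decided directly. In the first case of the lemma, $V^+\le W$. In the second, $V^+\ge W+2.5c\sqrt T$. An estimate of $V^+$ within $c\sqrt T$ distinguishes the two.

A schedule $u$ of worst-case cost at most $V^++c\sqrt T$ also distinguishes them. In the first case, (15) forces $\operatorname{unb}(\sigma(u))<\zeta m$, which cannot occur in the second. The signing $\sigma(u)$ is computable in polynomial time. ∎

## References

[1] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*. Princeton University Press, 2009.

[2] B. Armbruster and E. Delage, "Decision making under uncertainty when preference information is incomplete," *Management Science*, vol. 61, 2015.

[3] Y. Song, Y. Lu, G. Li, K. Feng, and Q. Liu, "Robust optimization under objective functional uncertainty," arXiv:2605.18669, 2026.

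[4] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, 1976.

[5] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, 2016.

[6] T. Kerdreux, I. Colin, and A. d'Aspremont, "An approximate Shapley–Folkman theorem," arXiv:1712.08559, 2017.

[7] E. Delage, D. Kuhn, and W. Wiesemann, "'Dice'-sion-making under uncertainty: When can a random decision reduce risk?" *Management Science*, vol. 65, 2019.

[8] M. Ono, M. El Chamie, M. Pavone, and B. Açıkmeşe, "Mixed strategy for constrained stochastic optimal control," arXiv:1607.01478, 2016.

[9] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis, "Robust optimization for non-convex objectives," in *Proc. NeurIPS*, 2017.

[10] N. Alon, "Splitting necklaces," *Adv. Math.*, vol. 63, 1987.

[11] N. Alon and A. Graur, "Efficient splitting of measures and necklaces," arXiv:2006.16613, 2020.

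[12] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, vol. 44, 1997.

[13] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[14] S. Mendelson, "Discrepancy, chaining and subgaussian processes," *Ann. Probab.*, vol. 39, 2011.

[15] R. Eldan and M. Singh, "Efficient algorithms for discrepancy minimization in convex sets," *Random Structures & Algorithms*, vol. 53, 2018.

[16] V. Reis and T. Rothvoss, "Approximate Carathéodory bounds via discrepancy theory," arXiv:2207.03614, 2022.

[17] J. Elton, "Sign-embeddings of $\ell_1^n$," *Trans. Amer. Math. Soc.*, vol. 279, 1983.

[18] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, vol. 152, 2003.

[19] M. Rudelson and R. Vershynin, "Combinatorics of random processes and sections of convex bodies," *Ann. of Math.*, vol. 164, 2006.

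[20] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.

[21] V. Guruswami, "Inapproximability results for set splitting and satisfiability problems with no mixed clauses," *Algorithmica*, vol. 38, 2004.

[22] M. Charikar, A. Newman, and A. Nikolov, "Tight hardness results for minimizing discrepancy," in *Proc. SODA*, 2011.

[23] D. A. Spielman and P. Zhang, "Hardness results for Weaver's discrepancy problem," arXiv:2205.01482, 2022.
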